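# The Minimax Error of AUC in the Interactive Local Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the Area under the ROC Curve (AUC), a $U$-statistic of degree 2, under local differential privacy (LDP) when scores lie in a domain of size $d=2^\alpha$. For balanced classes and $N=n\epsilon^2$, Bell, Bellet, Gascón and Kulkarni obtained a Mean Squared Error (MSE) of $O(\alpha^3/N)$, later improved to $O(\alpha^2/N)$. We show that with interaction the optimal MSE is
$$\min\Big\{1,\ \frac1N+\frac{\alpha}{N^{3/2}}\Big\},$$
up to a constant factor in the second term and a factor $(\log\log d)^{O(1)}$ in the first. In particular, $\Theta((\log d)^{2/3}/\epsilon^2)$ users are necessary and sufficient for small constant error. Our protocol is purely private, takes $O(\log\log d)$ rounds and assumes nothing about the data. Our lower bound covers all fully interactive $\epsilon$-LDP protocols. Both results extend to classes of any sizes.

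## 1 Introduction

A $U$-statistic of degree 2 averages a kernel over pairs of data points. Such averages are hard to compute in the local model of differential privacy, where the two points of a pair belong to different users. Bell et al. (2020) gave LDP protocols for Lipschitz kernels on $[0,1]$ and for the AUC. For Lipschitz kernels, Ghazi et al. (2023) have since come within a factor $\log n$ of the parametric rate $1/n\epsilon^2$. The AUC kernel is discontinuous, and the question there is how the error depends on the number $\alpha=\log_2 d$ of bits in a score.

Take balanced classes and $\epsilon\le1$, and write $N=n\epsilon^2$. The one-round protocol of Bell et al. has MSE $O(\alpha^3/N)$ under $\epsilon$-LDP and $O(\alpha^2\log(1/\delta)/N)$ under $(\epsilon,\delta)$-LDP. It has MSE $O(\alpha^2/N)$ with respect to the population AUC. Cormode and Markov (2023) bound the error on a fixed dataset by $O(\alpha/\sqrt N)$. Ghazi et al. (2023) give a three-round protocol for general kernels. For the AUC it has MSE $O(1/N)$, but only once $n\ge(\alpha/\epsilon)^{O(1)}$. For interactive protocols, the only lower bound we know of is the $\Omega(1/N)$ inherited from counting (Beimel et al., 2008; Chan et al., 2012).

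One might expect to need $\Omega(\alpha/\epsilon^2)$ users, since sequentially interactive protocols need that many to find a median (Aamand et al., 2025). The AUC turns out to be cheaper. Our results are the following.

1. We give an $\epsilon$-LDP protocol with $O(\log\alpha)$ rounds and MSE
$$O\Big(\frac{\log^8\alpha}{N}+\frac{\alpha}{N^{3/2}}\Big)$$
on every dataset (Theorem 1). The logarithm disappears when $N\ge\alpha^5$. The number of users needed for constant error falls from $\alpha^2/\epsilon^2$ to $\alpha^{2/3}/\epsilon^2$.
2. We prove that every $\epsilon$-LDP protocol, however interactive, has MSE $\Omega(\min\{1,1/N+\alpha/N^{3/2}\})$ (Theorem 2).
3. We prove both bounds for classes of arbitrary sizes $n^+\ge n^-$. The two terms become $1/(n^-\epsilon^2)$ and $\alpha/(n^+\sqrt{n^-}\,\epsilon^3)$.

In the balanced case the bounds match up to constants for $N\le\alpha^2/\log^{16}\alpha$ and for $N\ge\alpha^5$. In between, a factor of at most $O((\log\log d)^8)$ remains.

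Section 2 fixes the model. Section 3 introduces a measurement primitive and treats very large samples. Section 4 contains the main protocol, Section 5 the lower bound, and Section 6 some open questions. The proofs are in the appendices.

## 2 Background

### 2.1 The AUC

User $i\in[n]$ holds a private score $s_i\in\{0,\dots,d-1\}$ and a label $y_i\in\{-1,1\}$. As in Bell et al. (2020), labels are public (see Remark 2 for private labels). With $n^+\ge1$ positive and $n^-\ge1$ negative users,
$$\mathrm{AUC}=\frac1{n^+n^-}\sum_{i:y_i=1}\ \sum_{j:y_j=-1}\mathbb I[s_i>s_j].$$
Reversing the order of the scores and exchanging the classes preserves the AUC, so we assume $n^+\ge n^-$. From now on $0<\epsilon\le1$ and
$$N=n^+\epsilon^2,\qquad M=n^-\epsilon^2 .$$
The MSE of a protocol is the maximum of $\mathbb E(\widehat{\mathrm{AUC}}-\mathrm{AUC})^2$ over all assignments of scores.

### 2.2 Local Differential Privacy

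A protocol has public coins and finitely many rounds, in which users publish messages from finite alphabets. A message may depend on the coins, on earlier messages, and on the sender's score and private randomness. The output is a function of the coins and the transcript $T$.

**Definition 1.** A protocol is $\epsilon$-LDP if, for every value of the public coins, changing one score changes the probability of each transcript by a factor of at most $e^\epsilon$.

Our only randomizer is randomized response. For $t\in[-1,1]$, let $\mathrm{RR}_\epsilon(t)$ take the two values $\pm\frac{e^\epsilon+1}{e^\epsilon-1}$ and have mean $t$. It is $\epsilon$-LDP and has magnitude at most $3/\epsilon$. Privacy parameters add up over rounds.

A random vector $e$ is *$\sigma^2$-sub-Gaussian* if $\mathbb E\exp\langle t,e\rangle\le\exp(\sigma^2\|t\|_2^2/2)$ for all $t$.

## 3 A Two-Round Protocol for Large Samples

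**Notation on trees.** We view scores as strings in $\{0,1\}^\alpha$ and write $x_{\le l}$ for the prefix of $x$ of length $l$. A *node* is a string $v$ of length (or depth) $|v|\le\alpha$. We identify it with the set of scores that start with $v$.

Let $\kappa=\sqrt{M/N}$. Let $p$ be the empirical distribution of the positive scores, and let $q$ be $\kappa$ times that of the negative scores. This scaling equalizes the noise in the two classes. We call $\mu=p+q$ the *mass*; the total mass is at most 2. Grouping pairs by their longest common prefix, as Bell et al. do, gives
$$\theta:=\kappa\cdot\mathrm{AUC}=B(p,q),\qquad B(a,b):=\sum_{|v|<\alpha}a(v1)\,b(v0).\tag{1}$$
Our upper bounds use only $M\le N\le n^+\epsilon^2$, so we are free to run them with a smaller value of $N$.

**Measuring sets.** Let $\mathcal A$ be a public indexed family of sets of scores, each with a *tolerance* $\delta_A>0$. The *load* of a score $x$ is $\sum_{A\ni x}\delta_A^{-2}$. The next lemma is a form of the vector randomizer of Duchi et al. (2018) and Błasiok et al. (2019).

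**Lemma 1.** *Fix a capacity $\Lambda>0$ and a share $\beta\in(0,1]$, and let $W$ be the set of scores with load at most $\Lambda$. There is a one-round $\beta\epsilon$-LDP protocol, with one bit per user, that publishes*
$$\tilde p(A)=p(A\cap W)+\delta_Ae^+_A,\qquad \tilde q(A)=q(A\cap W)+\delta_Ae^-_A\qquad(A\in\mathcal A).$$
*The vectors $e^+$ and $e^-$ are independent and $C_0\Lambda/(\beta^2N)$-sub-Gaussian, for an absolute constant $C_0$.*

We call this *measuring* $\mathcal A$, and we write $\tilde\mu=\tilde p+\tilde q$.

**Algorithm.** For large samples we correct a rough first estimate in a second round. The idea is due to Butucea et al. (2023) and Ghazi et al. (2023), and the use of a projection follows the latter.

Take $N=M$. In the first round, measure all non-root nodes with tolerance 1, capacity $\alpha$ and share $1/2$. Let $\bar q$ be the Euclidean projection of $\tilde q$ onto the set of vectors $(\nu(v))_v$ with $\nu$ a probability distribution. The quantities $B(\tilde p,q)$ and $B(p,\bar q)$ are class averages of public functions. In the second round, estimate them with $\mathrm{RR}_{\epsilon/2}$, scaled by the supremum norms of these functions. Output the sum of the two estimates minus $B(\tilde p,\bar q)$.

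**Proposition 1.** *If $M\ge\alpha^5$, this $\epsilon$-LDP protocol has MSE $O(1/M)$.*

## 4 Locally Private AUC by Sampling Paths

We now assume $M<\alpha^5$. Suppose that we aim for error $\eta$. Nodes of mass below $\eta$ can be dropped from (1). The others form a tree with few leaves but long paths, and we may have too few users to learn even one of these paths.

We therefore cut the paths into segments from which little mass departs, without learning their bits. The cutting is a binary search on prefix length, as in the protocol of Nisan (1993) for comparing two integers. What remains unknown is how much mass leaves each segment to the left and how much to the right. We estimate this by learning a random piece of the segment and reweighting.

**Parameters.** Pad the scores with zeros so that $\alpha$ is a power of two. Replace $N$ by $\min\{N,\alpha^5\}$; this is harmless because $\alpha/(\alpha^5\sqrt M)\le1/M$. Let $\lambda$ be the least power of two with $\lambda\ge\log_2(2\alpha)$.

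Unless stated otherwise, a measurement with share $\beta$ has capacity $\beta^2N/(C_1\lambda)$. By Lemma 1, we can fix the absolute constant $C_1$ so that every set measured in this way satisfies
$$\mathbb P\big(|e^+_A|+|e^-_A|>1/2\big)\le2^{-16\lambda}.\tag{2}$$
For a sufficiently large absolute constant $K$, put
$$\tau=\frac{K\lambda^2}{\sqrt N},\qquad \eta=\max\Big\{\frac{K^2\lambda^4}{\sqrt M},\ \Big(\frac{\alpha}{N\sqrt M}\Big)^{1/2}\Big\},\qquad H=5+\frac{2K\alpha}{N\eta}.$$
If $\eta>1$ the protocol outputs 0, so assume $\eta\le1$.

**Cells.** A *cell* $c=(u_c,\ell_c)$ consists of the nodes that extend its *top* $u_c$ and have depth in $[\,|u_c|,|u_c|+\ell_c)$. Its *exits* are the nodes of depth $|u_c|+\ell_c$ that extend $u_c$. The cell is *above* a score $x$ if $x\in u_c$. Each cell carries estimates $\hat p_c,\hat q_c$ of $p(u_c),q(u_c)$, and we set $w_c=\hat p_c+\hat q_c$.

**Algorithm.** The protocol has three stages.

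*Stage 1: cutting the tree.* Cells are processed in batches. A cell with $w_c<\eta$ is *dropped*. The other cells of the batch are *examined* together in two rounds, each with share $1/(16\lambda)$.

1. Measure every exit $z$ of $c$ with tolerance $w_c/20$. Call $z$ a *main* exit if $\tilde\mu(z)\ge2w_c/3$, and a *side* exit otherwise. Let $D_c$ be the union of the side exits.
2. Measure $D_c$ and every side exit with tolerance $\tau$. Set $\hat p_c(z)=\tilde p(z)$ for a side exit, and $\hat p_c(z)=\hat p_c-\tilde p(D_c)$ for a main exit. Define $\hat q_c(z)$ in the same way.

An examined cell with $\ell_c=1$ is a *fork*. An examined cell with $\ell_c>1$ is a *tube* if
$$\tilde\mu(D_c)\le2\tau\quad\text{and}\quad \ell_cw_c\le\frac{\alpha}{\lambda\sqrt N},\tag{3}$$
and otherwise it is *split*.

Generation 0 is the single cell with the root as top, length $\alpha$ and estimates $(1,\kappa)$. Generation $j+1$ comes from the split cells $c$ of generation $j$, in two batches:

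- The first batch contains the *upper halves* $c'=(u_c,\ell_c/2)$, which inherit the estimates of $c$.
- The second contains the *lower halves* $(z,\ell_c/2)$, one for each exit $z$ of $c'$, with estimates $\hat p_{c'}(z),\hat q_{c'}(z)$.

After generation $\log_2\alpha$, the dropped cells, forks and tubes partition the nodes of depth less than $\alpha$.

*Stage 2: sampling the tubes.* There are two rounds, each with share $1/4$.

1. Measure $D_c$ again for all tubes, with tolerance 1 and capacity 1. From the new estimates set $\omega_c=1+\sqrt N\,|\tilde\mu(D_c)|$. Let $k_c\ge1$ be the least power of two such that
$$\rho_c:=\frac{k_c}{\ell_c}\ \ge\ \min\Big\{1,\frac{\omega_cNw_c^2}{K\alpha}\Big\}.\tag{4}$$
2. Divide the depth range of each tube into blocks of length $k_c$. Choose one block $[a,a+k_c)$ uniformly at random, independently across tubes. With $t_c=\min\{k_c,\lambda\}$, the *checkpoints* are the depths $a,a+t_c,\dots,a+k_c$. Measure, with tolerance $w_c/5$, all nodes at these depths that extend $u_c$. Such a node is *lit* for $c$ if its estimated mass is at least $w_c/2$.

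*Stage 3: reporting.* For each score $x$, start from $F^+(x)=F^-(x)=0$ and go through the forks and tubes $c$ above $x$.

- Let $c$ be a fork with top $u$. If $u0$ is a side exit and $x\in u0$, add $\hat p_c(u1)$ to $F^-(x)$. If $u0$ is a main exit and $x\in u1$, add $\hat q_c(u0)$ to $F^+(x)$.
- Let $c$ be a tube. Look for the first consecutive checkpoints $l<l'$ such that $x_{\le l}$ is lit, $x_{\le l'}$ is not, and exactly one lit node $z$ of depth $l'$ extends $x_{\le l}$. If they exist, add $\hat p_c/\rho_c$ to $F^-(x)$ when $x_{\le l'}<z$, and add $\hat q_c/\rho_c$ to $F^+(x)$ when $x_{\le l'}>z$.

Clip $F^\pm$ to $[-H,H]$. Each user of class $\pm$ sends $H\cdot\mathrm{RR}_{\epsilon/4}(F^\pm(s_i)/H)$. Let $\hat\theta$ be the average positive message plus $\kappa$ times the average negative message. Output $\hat\theta/\kappa$, clipped to $[0,1]$.

**Analysis.** Stage 1 has $2+4\log_2\alpha\le4\lambda$ rounds, so the shares sum to at most 1. The protocol is thus $\epsilon$-LDP whether or not its intermediate estimates are accurate.

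The origin of the rate is easiest to see for $\kappa=1$. Learning one bit of a path of mass $w$ takes about $1/(w\epsilon)^2$ users, so we can afford a fraction $Nw^2/\alpha$ of its bits. If mass $r_c$ leaves the tube $c$, sampling at this rate has variance about $(\alpha/N)\sum_cr_c^2$. The weight $\omega_c\approx1+\sqrt N r_c$ reduces $r_c^2$ to $r_c/\sqrt N$. Each score leaves at most one tube, so the total is about $\alpha/N^{3/2}$. Appendix B gives the full proof. Together with Proposition 1, it yields our main result.

**Theorem 1.** *For all $\alpha\ge1$, $n^+\ge n^-\ge1$ and $\epsilon\in(0,1]$, there is an $\epsilon$-LDP protocol for the AUC with*
$$\mathrm{MSE}=O\Big(\min\Big\{1,\ \frac{\Gamma}{M}+\frac{\alpha}{N\sqrt M}\Big\}\Big),\qquad \Gamma=\begin{cases}1&\text{if }M\ge\alpha^5,\\ \log_2^8(2\alpha)&\text{otherwise.}\end{cases}$$
*It has $O(\log(2\alpha))$ rounds, and each user sends one bit per round.*

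**Remark 1 (Population AUC).** Suppose that the scores are independent and identically distributed within each class. A round with share $\beta$ can then use a fresh $\beta$ fraction of each class at the full budget $\epsilon$. Lemma 1 holds, with the same proof, for the population distributions. Hence the bound of Theorem 1 holds for the population AUC with a single bit per user in total.

**Remark 2 (Private labels).** Let each user play two roles, each with budget $\epsilon/3$. The positive role has score $s_i$ if $y_i=1$ and 0 otherwise. The negative role has score $s_i$ if $y_i=-1$ and $d-1$ otherwise. The AUC of this instance is $n^+n^-\mathrm{AUC}/n^2$, and the remaining budget estimates $n^+/n$. So when both classes have size $\Theta(n)$, the same error bound holds with private labels.

## 5 A Lower Bound for Interactive Protocols

**Construction.** We divide the domain into $m$ intervals and hide a random string in each. The positive scores are the hidden strings. A negative score follows a hidden string up to a random depth and then departs from it, with a bias towards one side. The bias changes the AUC by order $1/m$. Pairs that separate at a random depth are the standard hard inputs for the greater-than function (Viola, 2015; Braverman and Weinstein, 2016; see also Srinivasan and Yehudayoff, 2023).

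**Analysis.** A transcript carries about $b=1+N/m^2$ bits on each hidden string. An exponential moment bound shows that a bounded query chosen with $b$ bits of knowledge has correlation only $O(b/\alpha)$ with the direction of departure. The negative users therefore cannot reveal the bias unless $M(b/\alpha)^2\gtrsim1$. This fails for $m^2$ of order $N\sqrt M/\alpha$. The proof is in Appendix C.

**Theorem 2.** *For all $\alpha\ge1$, $n^+\ge n^-\ge1$ and $\epsilon\in(0,1]$, every $\epsilon$-LDP protocol for the AUC has*
$$\mathrm{MSE}=\Omega\Big(\min\Big\{1,\ \frac1M+\frac{\alpha}{N\sqrt M}\Big\}\Big).$$
*The same bound holds for the population AUC.*

Solving both theorems for $n$ gives the sample complexity.

**Corollary 1.** *There is a constant $\gamma_0>0$ with the following property. For $n^+=n^-$ and $\log_2^{12}(2\alpha)/\alpha\le\gamma\le\gamma_0$, the number of users needed for MSE at most $\gamma^2$ under $\epsilon$-LDP is*
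$$\Theta\Big(\frac{(\log d)^{2/3}}{\gamma^{4/3}\epsilon^2}\Big).$$

## 6 Concluding Remarks

**The role of interaction.** Theorem 1 uses several rounds where Bell et al. use one. This cannot be avoided, since one-round protocols have MSE $\Omega(\min\{1,\alpha^2/M\})$ (Remark 3 in Appendix C). We do not know whether a constant number of rounds suffices.

**Future work.** It remains open whether the factor $\Gamma$ can be removed when $M<\alpha^5$. Our protocol also has large constants and uses many public coins, and we have not tried to make it practical. Finally, it would be interesting to find the interactive rate for Kendall's tau, whose kernel involves two comparisons.

## References

- Aamand, A., Boninsegna, F., Gentle, A., Imola, J., and Pagh, R. (2025). Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.
- Barnes, L. P., Chen, W.-N., and Özgür, A. (2020). Fisher information under local differential privacy. arXiv:2005.10783.
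- Beimel, A., Nissim, K., and Omri, E. (2008). Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*.
- Bell, J., Bellet, A., Gascón, A., and Kulkarni, T. (2020). Private protocols for $U$-statistics in the local model and beyond. *AISTATS*. arXiv:1910.03861.
- Błasiok, J., Bun, M., Nikolov, A., and Steinke, T. (2019). Towards instance-optimal private query release. *SODA*.
- Braverman, M. and Weinstein, O. (2016). A discrepancy lower bound for information complexity. *Algorithmica*.
- Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*. arXiv:2003.04773.
- Chan, T.-H. H., Shi, E., and Song, D. (2012). Optimal lower bound for differentially private multi-party aggregation. *ESA*.
- Cormode, G. and Markov, I. (2023). Federated calibration and evaluation of binary classifiers. *PVLDB*. arXiv:2210.12526.
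- Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*. arXiv:1911.08339.
- Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. (2023). On computing pairwise statistics with local differential privacy. *NeurIPS*. arXiv:2406.16305.
- Nisan, N. (1993). The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*.
- Srinivasan, S. and Yehudayoff, A. (2023). The discrepancy of greater-than. arXiv:2309.08703.
- Viola, E. (2015). The communication complexity of addition. *Combinatorica*.

## A Details and Proofs for the Two-Round Protocol

### A.1 Proof of Lemma 1

Let $\Phi(x)=\Lambda^{-1/2}(\delta_A^{-1}\mathbb I[x\in A\cap W])_{A\in\mathcal A}$, so that $\|\Phi(x)\|_2\le1$. Let the $G_i$ be independent public standard Gaussian vectors in $\mathbb R^{\mathcal A}$. User $i$ sends
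$$R_i=\mathrm{RR}_{\beta\epsilon}\big(\|\Phi(s_i)\|_2\,\mathrm{sign}\langle G_i,\Phi(s_i)\rangle\big).$$
By rotation invariance, $V_i=\sqrt{\pi/2}\,R_iG_i$ has mean $\Phi(s_i)$. Moreover $|\langle t,V_i\rangle|\le4|\langle t,G_i\rangle|/(\beta\epsilon)$ for every $t$. Hence $V_i-\mathbb EV_i$ is $O(1/(\beta\epsilon)^2)$-sub-Gaussian.

Let $\tilde p(A)$ be $\delta_A\sqrt\Lambda$ times the average of $V_{i,A}$ over the positive users. Let $\tilde q(A)$ be $\kappa\delta_A\sqrt\Lambda$ times the average over the negative users. The $V_i$ are independent, $n^+\epsilon^2\ge N$, and $\kappa^2/(n^-\epsilon^2)=1/N$. The claim follows. ∎

### A.2 Proof of Proposition 1

Every score has load $\alpha$. So $e^+=\tilde p-p$ and $e^-=\tilde q-q$ are independent and $\sigma^2$-sub-Gaussian with $\sigma^2=O(\alpha/M)$. A sum of at most $\alpha$ distinct coordinates of $e^\pm$ is $\alpha\sigma^2$-sub-Gaussian. The largest absolute value among $2^\alpha$ such sums therefore has second moment $O(\alpha^3/M)$.

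By bilinearity,
$$B(p,q)=B(\tilde p,q)+B(p,\bar q)-B(\tilde p,\bar q)+B(e^+,\bar q-q).$$
The projection is onto a convex set that contains $q$, so
$$\|\bar q-q\|_2^2\le\langle e^-,\bar q-q\rangle\le2\max_x\Big|\sum_{v\ni x}e^-_v\Big|.$$
Since $e^+$ is independent of $\bar q$,
$$\mathbb E\,B(e^+,\bar q-q)^2\le\sigma^2\,\mathbb E\|\bar q-q\|_2^2=O(\alpha^{5/2}/M^{3/2})=O(1/M).$$

The functions averaged in the second round are $x\mapsto\sum_{v:x\in v1}\bar q(v0)$ and $y\mapsto\sum_{v:y\in v0}\tilde p(v1)$. The first takes values in $[0,1]$. The squared supremum norm of the second has expectation $O(1+\alpha^3/M)=O(1)$. The second round thus adds $O(1/M)$ to the MSE. ∎

## B Details and Proofs for the Main Protocol

In this appendix, constants hidden in $O(\cdot)$ do not depend on $K$. Put $\zeta=N^{-1/2}$. The definitions of the parameters and $N\le\alpha^5\le2^{5\lambda}$ give
$$\zeta\le\frac\tau K,\qquad \lambda^2\tau\le\frac{\kappa\eta}K,\qquad \eta\ge\frac{K^2\lambda^4}{\sqrt N},\qquad \log\frac2\eta=O(\lambda),\qquad \frac{\alpha}{N^{3/2}}\le\kappa\eta^2.\tag{5}$$

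### B.1 Accuracy of Stage 1

Exponentially many sets are measured, so some estimates will be far off. Each score, however, depends on few of them.

A score $x$ *watches* a measured node $z$ if $z$ and $x_{\le|z|}$ agree outside their last $\lambda$ bits. It watches $D_c$ if $x\in u_c$. No node is measured more than twice in a round. So $x$ watches at most $2(\alpha+1)2^\lambda+\alpha$ sets per round, and at most $2^{7\lambda}$ sets in all of Stage 1.

Call $x$ *good* if $|e_A^+|+|e_A^-|\le1/2$ for every set $A$ that it watches in Stage 1, and *bad* otherwise. Applying (2) conditionally on earlier rounds, a fixed score is bad with probability at most $2^{-9\lambda}\le N^{-3/2}$. By Markov's inequality, the event
$$\mathcal E_1=\{\text{the bad scores have mass at most }\zeta\}$$
has probability at least $1-2/N$.

For the rest of the appendix we fix an outcome of Stage 1 in $\mathcal E_1$. A cell is *good* if its top contains a good score. The *error* of a pair of estimates of $(p(A),q(A))$ is the sum of the two absolute errors.

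**Lemma 2.** *For $K$ large enough, the following hold in every batch. Here $j$ is the generation of the batch.*

*(a) The estimates $(\hat p_c,\hat q_c)$ of a good cell have error at most $2j\tau$. If the cell is examined, then $0.99w_c\le\mu(u_c)\le1.01w_c$.*

*(b) For a good score $x$, the examined cells of the batch above $x$ satisfy $\sum_cw_c^{-2}=O(N/(K^2\lambda^3))$.*

*(c) Every set $A$ watched by a good score is measured with error at most $\delta_A$.*

*(d) Let $z$ be an exit of an examined good cell $c$, and suppose that a good score watches $z$. If $z$ is main then $\mu(z)\ge0.6\,\mu(u_c)$, and otherwise $\mu(z)\le\frac34\mu(u_c)$. The estimates $(\hat p_c(z),\hat q_c(z))$ have error at most $2(j+1)\tau\le2\lambda\tau$.*

*Proof.* We first record a consequence of (a) and (5).

> $(*)$ Consider examined good cells with disjoint depth ranges, all above a score $x$. At most $O(\lambda)$ of them have $x$ in an exit of mass at most $\frac34\mu(u_c)$.

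Indeed, the tops of such cells are nested, and their masses decrease geometrically within $[0.99\eta,2]$.

We now use induction over the batches in the order in which they are run.

(a) The root estimates are exact. An upper half inherits its estimates. A good lower half obtains its estimates from (d) for the preceding batch. The second claim follows from $2\lambda\tau\le\eta/100$.

(b) For the root, the sum is at most $\eta^{-2}$. For $j\ge1$, we first bound the sum over the split cells of generation $j-1$ above $x$. These cells have disjoint depth ranges, and each violates one of the conditions in (3).

If $c$ violates the first condition, then $\mu(D_c)>\tau$ by (c). The exit containing $x$ then has mass at most $\mu(u_c)-\tau$. For a main exit this holds because it is disjoint from $D_c$, and for a side exit it follows from (d). The tops of these cells thus have masses at least $0.99\eta$, spaced at least $\tau$ apart. They contribute
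$$O\Big(\sum_{i\ge0}(\eta+i\tau)^{-2}\Big)=O\Big(\frac1{\eta\tau}\Big).$$

If $c$ violates the second condition, then $w_c^{-2}\le\ell_c\lambda\sqrt N/(\alpha\eta)$. These cells contribute at most $\lambda\sqrt N/\eta$.

Each of the split cells has one upper half and one lower half above $x$. The upper half has the same value of $w$. If the lower half is examined and starts at a main exit of the upper half, it has at least half that value, by (a) and (d). By $(*)$, only $O(\lambda)$ of the lower halves start at side exits, and each of these contributes at most $\eta^{-2}$ if examined. By (5), the total is
$$O\Big(\frac1{\eta\tau}+\frac{\lambda\sqrt N}{\eta}+\frac{\lambda}{\eta^2}\Big)=O\Big(\frac N{K^2\lambda^3}\Big).$$

(c) and (d). The capacity is $N/(256C_1\lambda^3)$. In the first round a good score has load $400\sum_cw_c^{-2}$, which by (b) is within capacity for large $K$. So $W$ contains all good scores, and the scores outside $W$ have mass at most $\zeta\le\delta_A/2$. This proves (c) for the first round.

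It follows that a watched main exit has mass at least $(\frac23-\frac1{20})w_c$, and a watched side exit has mass at most $(\frac23+\frac1{20})w_c$. With (a), this gives the mass bounds in (d).

By $(*)$, a good score has load $O(\lambda/\tau^2)=O(N/(K^2\lambda^3))$ in the second round. So (c) holds for that round too, and a watched side exit has error at most $\tau$.

Finally, let $z$ be a watched main exit. No other main exit contains a good score, since the two would together have mass at least $1.2\mu(u_c)$. Hence $u_c\setminus(z\cup D_c)$ has mass at most $\zeta$. The error at $z$ is at most $2j\tau+\tau+\zeta\le2(j+1)\tau$. ∎

### B.2 Bounding the Bias

Let $c$ be a good tube. By (3) and Lemma 2(c), $\mu(D_c)\le3\tau$. The main exits thus have total mass above $\zeta$, and by Lemma 2(d) exactly one of them contains a good score. Call it $z_c$, and call the path from $u_c$ to $z_c$ the *spine*.

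Define the *leak* $L_c=u_c\setminus z_c$ and its mass $r_c=\mu(L_c)$. Then $D_c\subseteq L_c$, the set $L_c\setminus D_c$ contains only bad scores, and $r_c\le4\tau$. Write $L_c^<$ and $L_c^>$ for the parts of $L_c$ to the left and to the right of $z_c$.

*The leaks of distinct good tubes are disjoint.* Indeed, if two leaks shared a score, the top of the deeper tube would lie in the leak of the other. Its mass would then be at most $4\tau<0.99\eta$, contrary to Lemma 2(a).

Now let $c$ be a good fork with top $u$. A good score in $u$ watches both exits, so at least one of them is a side exit. Set $\theta_c^*=\hat p_c(u1)\,q(u0)$ if $u0$ is a side exit, and $\theta^*_c=p(u1)\,\hat q_c(u0)$ otherwise. For a good tube, set
$$\theta^*_c=\hat p_c\,q(L_c^<)+\hat q_c\,p(L_c^>).$$
Let $\theta^*$ be the sum of $\theta^*_c$ over all good forks and good tubes.

**Lemma 3.** $|\theta^*-\theta|=O(\kappa\eta)$.

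*Proof.* Let $\theta_c$ be the $p\otimes q$ measure of the pairs $x>y$ whose longest common prefix belongs to $c$. Then $\theta=\sum_c\theta_c$, summed over dropped cells, forks and tubes.

Cells that are not good involve only bad scores, and contribute at most $\zeta$ in total.

A good dropped cell has $\mu(u_c)\le1.01\eta$. The maximal tops of such cells are disjoint, so these cells contribute at most $1.01\kappa\eta$ in total.

For a good fork, $|\theta_c^*-\theta_c|$ is at most $2\lambda\tau$ times the mass of a side exit. By $(*)$, every score lies in a side exit of only $O(\lambda)$ good forks. These errors sum to $O(\lambda^2\tau)$.

For a good tube,
$$0\le\theta_c-p(z_c)q(L_c^<)-q(z_c)p(L_c^>)\le r_c^2\le4\tau r_c.$$
As estimates of $(p(z_c),q(z_c))$, the values $(\hat p_c,\hat q_c)$ have error at most $2\lambda\tau+4\tau$. Since $\sum_cr_c\le2$, the errors of the tubes sum to $O(\lambda\tau)$. The lemma now follows from (5). ∎

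### B.3 Bounding the Sampling Error

A score $x\in L_c$ is *caught* if the length of its longest common prefix with $z_c$ lies in the block chosen for $c$. Given the weights, this has probability $\rho_c$.

Define ideal functions $F_*^\pm$ as follows, without clipping. Good forks contribute as in Stage 3. A good tube adds $\hat p_c/\rho_c$ to $F_*^-$ on the caught part of $L_c^<$, and adds $\hat q_c/\rho_c$ to $F_*^+$ on the caught part of $L_c^>$. Put
$$Y=\int F_*^+\,dp+\int F_*^-\,dq.$$

**Lemma 4.** *We have $|F^\pm_*|\le H$ everywhere, and $\mathbb E(Y-\theta^*)^2=O(K\kappa^2\eta^2)$.*

*Proof.* By $(*)$, a score receives $O(\lambda)$ fork terms. They estimate the measures of disjoint nodes, so their sum has magnitude at most $1+O(\lambda^2\tau)\le2$. A score receives at most one tube term. We have $|\hat p_c|,|\hat q_c|\le1.02w_c$, so by (4) that term has magnitude at most
$$1.02\max\{w_c,\ K\alpha/(Nw_c)\}\le H-2.$$

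We next consider the weights. Only good tubes lie above a good score, and their leaks are disjoint. So good scores have load at most 1 in the first round of Stage 2. For every good tube, this gives
$$\tilde\mu(D_c)=r_c'+e_c,\qquad \max\{0,r_c-\zeta\}\le r'_c\le r_c,\tag{6}$$
where the vector $(e_c)$ is $\sigma^2$-sub-Gaussian with $\sigma^2=32C_0/N$. Therefore $r_c/\omega_c\le N^{-1/2}+|e_c|+\zeta$, and
$$\mathbb E[r_c/\omega_c]=O(N^{-1/2}).\tag{7}$$

Given the weights, $Y$ has mean $\theta^*$ and the tubes contribute independently. A tube with $\rho_c=1$ has no variance. Any other tube contributes $y_J/\rho_c$, where $J$ is uniform among its $1/\rho_c$ blocks and $\sum_J|y_J|\le|\hat p_c|q(L_c)+|\hat q_c|p(L_c)$. By (4) and Cauchy–Schwarz, its variance is at most
$$\frac{\big(|\hat p_c|q(L_c)+|\hat q_c|p(L_c)\big)^2}{\rho_c}\le\frac{K\alpha}{N}\cdot\frac{r_c}{\omega_c}\cdot\Big(\frac{\hat p_c^2}{w_c^2}q(L_c)+\frac{\hat q_c^2}{w_c^2}p(L_c)\Big).\tag{8}$$

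The last factor is fixed by Stage 1, and we claim that its sum over the good tubes is $O(\kappa)$. For the first summand this follows from $\sum_cq(L_c)\le\kappa$.

For the second, let $f(x)\in[0,1]$ be the maximum of $q(v)/\mu(v)$ over the nodes $v\ni x$ of positive mass. The set $\{f>t\}$ is a disjoint union of nodes with $q(v)>t\mu(v)$, so its mass is at most $\kappa/t$. Thus
$$\int f^2\,d\mu\le\int_0^12t\cdot\frac\kappa t\,dt=2\kappa.$$
For $x\in L_c$ we have $|\hat q_c|/w_c\le1.01f(x)+2\lambda\tau/\eta\le1.01f(x)+\kappa$. The leaks are disjoint, so the claim follows.

Combining the claim with (7), (8) and (5) gives
$$\mathbb E(Y-\theta^*)^2=O(K\kappa\alpha/N^{3/2})=O(K\kappa^2\eta^2).\qquad∎$$

### B.4 Learning the Sampled Blocks

**Lemma 5.** *For $K$ large enough, with probability at least $1-2/N$ we have $F^\pm=F_*^\pm$ outside a set of mass at most $2\zeta$.*

*Proof.* Fix a good score $x$. Sums below run over the tubes above $x$. Put $a_c=\ell_c/\alpha$. Then $\sum a_c\le1$, and (3) gives $a_c\le1/(\lambda\sqrt Nw_c)\le1/\lambda$.

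A tube has at most $2+k_c/\lambda$ checkpoints, and $k_c\le1+2a_c\omega_cNw_c^2/K$. The load of $x$ in the second round of Stage 2 is therefore at most
$$75\sum w_c^{-2}+\frac{50N}{K\lambda}\sum a_c\omega_c.\tag{9}$$
There are at most $2\lambda$ batches, so the first term is $O(N/(K^2\lambda^2))$ by Lemma 2(b). For the second term, (6) gives
$$\sum a_c\omega_c\le1+\frac1\lambda\sum\frac{r_c}{w_c}+\sqrt N\sum a_c|e_c|.\tag{10}$$

We have $x\in z_c$ for all of these tubes but at most one. When $x\in z_c$, we use $r_c/\mu(u_c)\le\ln(\mu(u_c)/\mu(z_c))$. These nodes are nested and have masses in $[0.9\eta,2]$, so the logarithms sum to $O(\lambda)$. The middle term of (10) is thus $O(1)$.

For the last term, let $Z_c=e_c/\sigma$ and let the $g_c$ be independent standard Gaussians. Then
$$\mathbb E\,e^{\frac\lambda4\sum a_cZ_c^2}=\mathbb E\,e^{\sum\sqrt{\lambda a_c/2}\,g_cZ_c}\le\mathbb E\,e^{\frac\lambda4\sum a_cg_c^2}=\prod\Big(1-\frac{\lambda a_c}2\Big)^{-1/2}\le e^{\lambda/2}.$$
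So $\sum a_cZ_c^2\le30$ except with probability $e^{-7\lambda}$. In that case the last term of (10) is $O(1)$ by Cauchy–Schwarz. The load (9) is then $O(N/(K\lambda))$, which is within the capacity $N/(16C_1\lambda)$ for large $K$.

Call a good score *very good* if, in this round, its load is within capacity and every node $A$ that it watches has $|e_A^+|+|e_A^-|\le1/2$. A good score fails to be very good with probability at most $e^{-7\lambda}+2^{-9\lambda}\le N^{-3/2}$. By Markov's inequality, with probability at least $1-2/N$ the scores that are not very good have mass at most $2\zeta$.

On this event, let $x$ be very good and let $c$ be a tube above $x$. Every checkpoint node of $c$ that $x$ watches is measured with error at most $w_c/10+2\zeta\le w_c/5$. Nodes on the spine have mass at least $0.9w_c$, and the other checkpoint nodes have mass at most $4\tau\le0.1w_c$. So a node watched by $x$ is lit exactly when it lies on the spine.

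Since $t_c\le\lambda$, the tube rule of Stage 3 inspects only nodes that $x$ watches. It therefore adds a term exactly when $x$ is caught, and it finds the correct side. All forks and tubes above $x$ are good, and by Lemma 4 clipping has no effect. Hence $F^\pm(x)=F_*^\pm(x)$. ∎

### B.5 Proof of Theorem 1

Clipping the output to $[0,1]$ gives MSE at most 1 in all cases. For $M\ge\alpha^5$ we use Proposition 1. Otherwise it suffices to show that the protocol of Section 4 has MSE $O(K^2\eta^2)$, which is trivial if $\eta>1$.

Let $Y'=\int F^+dp+\int F^-dq$ and write
$$\hat\theta-\theta=(\hat\theta-Y')+(Y'-Y)+(Y-\theta^*)+(\theta^*-\theta).$$
By (5), $H\zeta=O(K\kappa\eta)$. Given Stages 1 and 2, the first term has mean zero and variance $O(H^2/N)=O(K^2\kappa^2\eta^2)$. On the event of Lemma 5, the second term has magnitude at most $4H\zeta$. Lemmas 4 and 3 bound the last two terms.

The probability that $\mathcal E_1$ or the event of Lemma 5 fails is at most $4/N$, and the error is then at most 1. Dividing by $\kappa$, we obtain
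$$\mathrm{MSE}\le\frac4N+O(K^2\eta^2)=O(K^2\eta^2).$$
Since $K$ is an absolute constant and $\lambda=O(\log(2\alpha))$, this is the stated bound. ∎

## C Details and Proofs for the Lower Bound

We bound average risks under priors that do not depend on the protocol, so we may fix the public coins.

### C.1 The Structure of Transcripts

The probability of a transcript $T$ factorizes as $\prod_i\pi_{i,T}(s_i)$. Here $\pi_{i,T}(x)$ is the probability that user $i$, holding $x$, sends its messages in $T$ when shown those of the others. Discard the transcripts that never occur. Privacy then gives $0<\pi_{i,T}(x)\le e^\epsilon\pi_{i,T}(x')$ for all $x,x'$. Hence $\pi_{i,T}$ is proportional to $1+(e^\epsilon-1)\phi_{i,T}$ for a function $\phi_{i,T}$ with values in $[0,1]$.

Barnes et al. (2020) use this factorization to bound Fisher information. We need the following form of the argument.

**Lemma 6.** *Let the scores be independent with laws $\nu_i$, and let the $\psi_i$ be signed measures of total mass zero. Put $U_i=\langle\pi_{i,T},\psi_i\rangle/\langle\pi_{i,T},\nu_i\rangle$. Then $|U_i|\le2\epsilon|\langle\phi_{i,T},\psi_i\rangle|$, and $\mathbb E\prod_{i\in I}U_i=0$ for every nonempty set $I$.*

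*Proof.* The first claim follows from $e^\epsilon-1\le2\epsilon$. For the second, integrate the identity $\sum_T\prod_i\pi_{i,T}(s_i)=1$ against $\psi_i$ for $i\in I$ and against $\nu_i$ for $i\notin I$. ∎

We apply this in the following setting. A hidden variable $X$ is drawn from a fixed prior. Given $X$, the scores are independent, with law $P_X$ for positive users and $Q_X+t\dot Q_X$ for negative users. Let $\mathbb P_t$ be the law of $(X,T)$, and let $A(X,t)$ be the population AUC.

The logarithmic derivative of $\mathbb P_t$ in $t$ is $\sum_{i:y_i=-1}U_i$, with $\psi_i=\dot Q_X$. By Lemma 6 and Cauchy–Schwarz,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_{t_0})\le t_0\sqrt M\ \sup_{i,\ 0\le t\le t_0}\big(\mathbb E_t\langle\phi_{i,T},\dot Q_X\rangle^2\big)^{1/2}.\tag{11}$$

Suppose that this distance is at most $1/4$, and that $A(X,t_0)-A(X,0)\ge\Delta>0$ with probability at least $1/2$. Then every estimator $\hat A$ satisfies
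$$\frac12\sum_{t\in\{0,t_0\}}\mathbb E_t\big(\hat A-A(X,t)\big)^2\ge\frac14\sum_{X,T}\min\{\mathbb P_0,\mathbb P_{t_0}\}(X,T)\,\big(A(X,t_0)-A(X,0)\big)^2\ge\frac{\Delta^2}{16}.\tag{12}$$

### C.2 An Exponential Moment Bound

For $\phi:\mathbb Z_4^h\to[0,1]$ and a prefix $v$, let $\phi[v]$ be the average of $\phi$ over the strings that start with $v$. With digits taken modulo 4, define
$$S(\phi,x)=\frac12\sum_{l=1}^h\big(\phi[x_{<l},\,x_l-1]-\phi[x_{<l},\,x_l+1]\big).$$
Although $S$ has $h$ terms, it is typically of constant size. The next lemma is a discrete analogue of the classical fact that the Hilbert transform of a bounded function is exponentially integrable. Its proof is in the style of Burkholder's method for martingale transforms.

**Lemma 7.** *For every $\phi$ and for uniform $x\in\mathbb Z_4^h$, we have $\mathbb E\,e^{|S(\phi,x)|/2}\le4$.*

*Proof.* Let $S_l$ be the $l$-th partial sum of $S$, and let $\vartheta=\pm1/2$. We show that $e^{\vartheta S_l}(2-\phi[x_{\le l}]^2)$ is a supermartingale.

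Condition on $x_{<l}$ and put
$$f=\phi[x_{<l}],\qquad V_a=\phi[x_{<l},a]-f,\qquad D_a=\tfrac12(V_{a-1}-V_{a+1}).$$
For uniform $a\in\mathbb Z_4$ we have $\mathbb EV=\mathbb ED=\mathbb E[DV]=0$. Also $\mathbb ED^2\le\mathbb EV^2$ and $|D|\le1$. Using $e^{\vartheta D}\le1+\vartheta D+D^2/4$ and $1\le2-(f+V)^2\le2$, we get
$$\mathbb E\big[e^{\vartheta D}(2-(f+V)^2)\big]\le2-f^2-\mathbb EV^2-\vartheta\,\mathbb E[DV^2]+\tfrac12\mathbb ED^2\le2-f^2.$$
Hence $\mathbb Ee^{\vartheta S}\le2$ for both signs of $\vartheta$. ∎

### C.3 Proof of Theorem 2

**Reduction to the population AUC.** Let $R$ be the MSE of the protocol. Give all positive users the score 1, and give the negative users independent uniform scores in $\{0,1\}$. Given $T$, these bits remain independent, and each has odds between $e^{-1}$ and $e$. Each thus has conditional variance at least $e/(1+e)^2>1/6$. The AUC is the fraction of zeros, so $R\ge1/(6n^-)$.

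For scores that are i.i.d. within each class, the sample AUC is unbiased for the population AUC. By the Efron–Stein inequality, its variance is at most $1/(4n^+)+1/(4n^-)$. The MSE with respect to the population AUC is therefore at most $2R+1/n^-\le8R$. So it suffices to prove the bound for the population AUC.

**The first term.** In the example above, let a negative score be 0 with probability $(1+t)/2$. Then $|\langle\phi,\dot Q\rangle|\le1/2$ for every $\phi$ with values in $[0,1]$. Apply (11) and (12) with $t_0=\frac12\min\{1,M^{-1/2}\}$ and $\Delta=t_0/2$. This gives the bound $\Omega(\min\{1,1/M\})$.

**The second term.** The bound just proved implies the theorem unless
$$M\ge1,\qquad\alpha\ge16,\qquad\alpha\ge N/\sqrt M,$$
so we assume these inequalities. In particular $\alpha\ge\sqrt M$. Set
$$m=\Big\lceil\big(N\sqrt M/\alpha\big)^{1/2}\Big\rceil,\qquad h=\lceil\alpha/4\rceil,\qquad b=1+\frac{4N}{m^2}\le\frac{5\alpha}{\sqrt M}.$$
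We have $m\le\lceil\sqrt M\rceil\le\alpha$, and hence $m4^h\le2^\alpha$. So we may take the scores in $[m]\times\{0,1,2,3\}^h$, ordered lexicographically.

Let $X_1,\dots,X_m$ be independent and uniform in $\mathbb Z_4^h$. A positive score is $(j,X_j)$ with $j$ uniform in $[m]$. A negative score $(j,y)$ is drawn as follows.

1. Choose $j\in[m]$ and $l\in[h]$ uniformly, and copy the first $l-1$ digits of $X_j$.
2. Set $y_l=X_{j,l}-1$ with probability $(1+t)/2$, and $y_l=X_{j,l}+1$ otherwise, modulo 4.
3. Choose the remaining digits uniformly.

Given $X$, $j$ and $l$, the probability that $X_j>y$ is $(1+t)/2$ if $X_{j,l}\in\{1,2\}$. Otherwise it does not depend on $t$. Thus $A(X,t)-A(X,0)=t\xi/(2m)$, where $\xi$ is the fraction of the digits of $X$ that lie in $\{1,2\}$. By symmetry, $\xi\ge1/2$ with probability at least $1/2$. Moreover,
$$\langle\phi_{i,T},\dot Q_X\rangle=\frac1{mh}\sum_{j=1}^mS_{ij},\qquad S_{ij}:=S\big(\phi_{i,T}(j,\cdot),X_j\big).\tag{13}$$

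Lemma 7 does not apply directly to $S_{ij}$, because $T$ depends on $X_j$. Fix $i$, $j$ and $t$, and let $X'$ be $X$ with $X_j$ redrawn independently. Let $\mathbb E'$ refer to the experiment in which the scores are generated from $X'$ instead of $X$. In that experiment $X_j$ is uniform and independent of $T$, so $\mathbb E'e^{|S_{ij}|/2}\le4$.

Let $\nu_k$ be the law of the score of user $k$ under $X'$, and let $\nu_k+\psi_k$ be its law under $X$. The likelihood ratio between the two experiments is $Z=\prod_k(1+U_k)$, with $U_k$ as in Lemma 6. The two laws are at total variation distance at most $1/m$, so $|U_k|\le2\epsilon/m$. By Lemma 6 and $n\le2n^+$,
$$\mathbb E'Z^2\le\mathbb E'\prod_{k=1}^n\Big(1+\frac{4\epsilon^2}{m^2}+2U_k\Big)=\Big(1+\frac{4\epsilon^2}{m^2}\Big)^n\le e^{8N/m^2}.$$
By Cauchy–Schwarz,
$$\mathbb E_t\,e^{|S_{ij}|/4}=\mathbb E'\big[Ze^{|S_{ij}|/4}\big]\le2e^{4N/m^2}\le e^b.\tag{14}$$
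It follows that $\mathbb P_t(|S_{ij}|>4(b+u))\le e^{-u}$ for all $u\ge0$. Hence $\mathbb E_tS_{ij}^2\le16(b^2+2b+2)\le80b^2$.

By (11), (13) and convexity of the square,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_{t_0})\le\frac{9t_0\sqrt M\,b}{h}\le180\,t_0.$$
Take $t_0=1/720$ and apply (12) with $\Delta=t_0/(4m)$. The risk is at least
$$\frac{t_0^2}{256m^2}=\Omega\Big(\min\Big\{1,\frac{\alpha}{N\sqrt M}\Big\}\Big).$$
Together with the first term, this proves the theorem. ∎

**Remark 3 (One round).** In a one-round protocol, $\phi_{i,T}$ depends only on the message of user $i$. Given $X$, the law of that message is at most $e$ times a fixed law. Lemma 7 then gives $\mathbb E_te^{|S_{ij}|/4}\le2e$, so the conclusion of (14) holds with $b=2$. For $\alpha\ge16$, take $m=1$ and $t_0=\min\{1,h/(72\sqrt M)\}$. This yields MSE $\Omega(\min\{1,\alpha^2/M\})$, and for smaller $\alpha$ that bound follows from Theorem 2. It agrees with the non-interactive lower bounds of Edmonds et al. (2020) and Ghazi et al. (2023).
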